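# The limits of geometric ergodicity for truncated Langevin-Hastings algorithms in log-linear and logistic mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christensen, Møller and Waagepetersen (2001) proved geometric ergodicity of Langevin-Hastings simulation of Gaussian random effects when the likelihood gradient is truncated, the effects are whitened and the step size is below 2. We determine how far the last two requirements can be relaxed in Poisson-log, exponential-log and binomial-logit models with fixed parameters. For every design, constant proposal covariance and bounded truncation, the total variation error after $m$ steps is either geometric, or $\exp\{-\exp((\kappa+o(1))\sqrt{\log m})\}$, or $m^{-\kappa+o(1)}$. We identify the case and the constant $\kappa$. For the log-link models with nonsingular covariance and one observation per effect, geometric ergodicity holds exactly when the linear part of the proposal mean is a substochastic matrix. For Poisson data and a periodic planar Matérn field with smoothness $\nu$ on $n$ sites, the best condition number compatible with geometric ergodicity is of order $n^{\nu/(\nu+1)}$, measured at states whose conditional means are of order one.

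**Keywords:** generalised linear mixed model; geometric ergodicity; Langevin-Hastings algorithm; lower bound; polynomial convergence; preconditioning.

**MSC2020:** 60J05, 65C05, 65C40, 62J12

## 1 Introduction

Prediction and likelihood inference in a generalised linear mixed model often require simulation of the random effects given the data. With a logarithmic link, the gradient of the log target density grows exponentially, which can prevent geometric convergence of the Langevin-Hastings algorithm. Christensen *et al.* (2001), extending Møller *et al.* (1998), replace the likelihood part of the gradient by a bounded function and retain the linear part coming from the Gaussian prior. Their Theorem 2 gives geometric ergodicity when the proposal covariance is $h$ times the prior covariance, with $0<h<2$.

Other proposal covariances are attractive. One may update the random effects without whitening them, or match the proposal to the curvature of the target as in Christensen *et al.* (2006). Since the truncated drift is linear up to a bounded term, one might expect geometric ergodicity for any proposal shape once the step size is small.

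We show that this is false. For the three models of Christensen *et al.* (2001) and any constant proposal covariance, Theorem 1 gives a necessary and sufficient condition for geometric ergodicity. When the condition fails, it gives lower and upper bounds on the rate with matching leading constants. For the Poisson model with nonsingular covariance and one count per effect, the consequences include the following.

- With whitened effects, geometric ergodicity holds exactly for $h\le2$. For $h>2$ the error is $m^{-4h/(h-2)^2+o(1)}$, whatever the data, the dimension and the truncation.
- Without whitening, the exponential covariance on a planar grid of size at least $3\times2$ gives only polynomial convergence, at every step size.
- For periodic Matérn fields, no geometrically ergodic proposal has a bounded condition number as the grid is refined. Theorem 2 gives the optimal order.

The closest later work that we know of is Roy and Zhang (2023). For the binomial-logit model they obtain sufficient conditions for preconditioned algorithms and extend the range of step sizes to $0<h<4$. For the Poisson model they show that the untruncated preconditioned algorithm is not geometrically ergodic.

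Our lower bounds use regions with high rejection probability, an idea found in Roberts and Tweedie (1996b), Roberts (1999) and Brown and Jones (2022). Our subgeometric upper bounds combine paths (Diaconis and Stroock, 1991) with weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu *et al.*, 2022). The new step is to find the worst regions and the best routes out of them.

Section 2 specifies the models and the algorithm. Section 3 classifies the rates, and Section 4 applies the classification to the choice of proposal. Section 5 discusses the scope of the results. Three lemmas are proved in the appendices.

## 2 Background

### 2.1 Mixed models with Gaussian random effects

Let $S=QX$, where $X$ is a $d$-dimensional standard normal vector and $Q$ is an $n\times d$ matrix of any rank. Given $X$, the observations $y_1,\dots,y_n$ are independent, with linear predictors $\eta_i=S_i+d_i^{\mathrm T}\beta$. Both $\beta$ and $Q$ are fixed. Up to a constant, the negative log likelihood of $y_i$ is

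(i) $e^{\eta_i}-y_i\eta_i$ in the Poisson-log model;

(ii) $N_i\log(1+e^{\eta_i})-y_i\eta_i$ in the binomial-logit model;

(iii) $y_ie^{-\eta_i}+\eta_i$, with $y_i>0$, in the exponential-log model.

In each case the conditional density of $X$ has the form

$$\pi(x)=e^{-U(x)},\qquad U(x)=\tfrac12\|x\|^2+F(x)+L(x),\qquad F(x)=\sum_{i=1}^n w_ie^{q_i\cdot x},\tag{1}$$

where $w_i>0$ and $L$ is Lipschitz. The vector $q_i$ is the $i$th row of $Q$ in model (i), zero in model (ii), and minus the $i$th row in model (iii). Section 3 uses only the form (1).

### 2.2 Description of the algorithm

Let $C$ be a symmetric positive definite matrix and let $r:\mathbb R^d\to\mathbb R^d$ be bounded and measurable. The function $r$ represents the truncated gradient of the log likelihood. In model (ii) the exact gradient is bounded and may be used. From the state $x$, the truncated Langevin-Hastings algorithm proposes a draw from

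$$N\big(Ax+\tfrac12Cr(x),\,C\big),\qquad A=I-\tfrac12C.\tag{2}$$

Christensen *et al.* (2001) take $C=hI$. Applying their construction after a linear change of variables amounts to choosing another $C$. Note that $A$ is symmetric, commutes with $C$, and has all its eigenvalues below 1.

Write $p(x,z)$ for the density of (2), and put

$$J(x,z)=\min\{\pi(x)p(x,z),\pi(z)p(z,x)\},\qquad k(x,z)=\frac{J(x,z)}{\pi(x)},\qquad \mathrm{Acc}(x)=\int k(x,z)\,dz.$$

The transition kernel $P$ moves according to the density $k(x,\cdot)$ and stays at $x$ with probability $1-\mathrm{Acc}(x)$. It is reversible with respect to $\pi$. Since $k$ is bounded away from zero on compact sets, the chain is irreducible and aperiodic, and compact sets are small.

## 3 Rates of convergence

Fix an arbitrary initial state $x_0$, and let

$$\Delta_m=\sup_B|P^m(x_0,B)-\pi(B)|,$$

where the supremum is over Borel sets. The algorithm is geometrically ergodic if, for some finite function $V\ge1$ and constants $c<\infty$ and $\rho<1$,

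$$\sup_{|\psi|\le V}|P^m\psi(x)-\pi(\psi)|\le cV(x)\rho^m\quad\text{for all }x\text{ and }m.\tag{3}$$

In this section and the appendices, $c$ denotes a positive constant whose value may change. It may depend on the target, the algorithm and $x_0$.

### 3.1 Two constants and some estimates

The term $F$ in (1) acts as a system of walls. Define

$$M(x)=\max\{0,q_1\cdot x,\dots,q_n\cdot x\},\qquad \mathcal P=\{M\le1\},\qquad \mathcal K=\{M=0\}.$$

Thus $\mathcal P$ is a polyhedron and $\mathcal K$ is its recession cone. If $Ax$ lies further beyond the walls than $x$ does, the chain has to wait for an unusually large Gaussian increment. Two constants measure the size of that increment. Let $\|v\|_C^2=v^{\mathrm T}Cv$, $\|v\|_*^2=v^{\mathrm T}C^{-1}v$ and

$$G(u,v)=\|v-Au\|_*^2+\tfrac14\big(\|v\|_C^2-\|u\|_C^2\big)_+,$$

and set

$$\lambda=\max_{u\in\mathcal K,\ \|u\|\le1}\ \min_{v\in\mathcal K}G(u,v),\qquad\qquad \delta=\sup_{u\in\mathcal P}\ \min_{v\in\mathcal P}\|v-Au\|_*.\tag{4}$$

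The minima exist by coercivity, and the maximum by upper semicontinuity. Taking $v=u$ gives $\lambda\le\|C\|/4$, where $\|C\|$ is the largest eigenvalue. Moreover,

$$\lambda=0\iff Au\in\mathcal K\text{ and }\|Au\|_C\le\|u\|_C\text{ for all }u\in\mathcal K.\tag{5}$$

By the Minkowski-Weyl theorem, $\mathcal P=\mathcal K+\mathcal P_0$ for a bounded set $\mathcal P_0\subseteq\mathcal P$. Hence $\lambda=0$ implies $\delta<\infty$. Also, every $x$ can be written as $u+M(x)v$ with $u\in\mathcal K$ and $v\in\mathcal P_0$. Comparing $x$ with $u+tv$ gives

$$\mathrm{dist}(x,\{M\le t\})\le c\,(M(x)-t)_+,\qquad t\ge0.\tag{6}$$

Since $|L(x)|\le c(1+\|x\|)$ and $\int e^{-\epsilon U}<\infty$ for each $\epsilon>0$, we have, as $t\to\infty$,

$$\|x\|\le\sqrt{2t}+c\ \text{ and }\ M(x)\le\log t+c\ \text{ on }\{U\le t\},\qquad \pi(U>t)\le e^{-(1-o(1))t}.\tag{7}$$

Finally, let $\Phi(x,z)=\frac12\|x\|^2+\frac12\|z-Ax\|_*^2$. Boundedness of $r$ and the identity $C^{-1}(I-A^2)=I-C/4$ give

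$$\begin{aligned}-\log\{\pi(x)p(x,z)\}&=\Phi(x,z)+F(x)+O(1+\|x\|+\|z\|),\\ \Phi(z,x)-\Phi(x,z)&=\tfrac18\big(\|z\|_C^2-\|x\|_C^2\big).\end{aligned}\tag{8}$$

Put

$$\Psi(x,z)=\max\{\Phi(x,z),\Phi(z,x)\}=\tfrac12\|x\|^2+\tfrac12G(x,z).$$

This function is symmetric, homogeneous of degree two, and at least $\frac12\|z\|^2$. Its Lipschitz constant is $O(t)$ on any ball of radius $O(t)$ about the origin. By (8), with $e=c(1+\|x\|+\|z\|)$,

$$\max\{\Psi(x,z),F(z)\}-e\ \le\ -\log J(x,z)\ \le\ \Psi(x,z)+F(x)+F(z)+e.\tag{9}$$

### 3.2 The three regimes

**Theorem 1.** *Consider any target of the form (1), any proposal of the form (2), and any initial state.*

*(a) If $\lambda>0$, then $\Delta_m=m^{-1/\lambda+o(1)}$.*

*(b) If $\lambda=0$ and $\delta>0$, then $\delta<\infty$ and*

$$\lim_{m\to\infty}\frac{\log\log(1/\Delta_m)}{\sqrt{\log m}}=\frac{\sqrt2}{\delta}.$$

*(c) If $\lambda=\delta=0$, then (3) holds with $V$ proportional to $\pi^{-\theta}$, for any $0<\theta<1$.*

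*The algorithm is geometrically ergodic if and only if*

$$A\mathcal P\subseteq\mathcal P\quad\text{and}\quad\|C\|\le4.\tag{10}$$

*Proof.* Let $B(z)$ be the ball of volume one centred at $z$, and fix $0<\epsilon<1/2$. We use three lemmas from the appendices. Lemma 1 says that a set which is hard to leave is also slow to fill. Lemma 2 turns a family of paths to the origin into an upper bound on $\Delta_m$. Lemma 3 provides downhill moves when $\lambda=0$.

*Re (a), lower bound.* Let $u$ attain the maximum in (4). By homogeneity, $\|u\|=1$ and

$$\Psi(tu,v)\ge(1+\lambda)t^2/2\quad\text{for all }v\in\mathcal K,\ t>0.$$

On $B(tu)$, the function $F$ is bounded uniformly in $t$, so $U=t^2/2+O(t)$ there.

Let $x\in B(tu)$, and suppose that $-\log J(x,z)\le(1+\lambda)t^2/2$. By (9), $\|z\|=O(t)$ and $F(z)=O(t^2)$. Hence $M(z)=O(\log t)$, and by (6) the point $z$ is within $O(\log t)$ of $\mathcal K$. A second use of (9) yields

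$$-\log J(x,z)\ge(1+\lambda)t^2/2-O(t\log t).$$

This inequality is trivial for the remaining $z$. Therefore

$$k(x,z)\le\exp\{-\lambda t^2/2+O(t\log t)\}\quad\text{for all }x\in B(tu),\ z\in\mathbb R^d.\tag{11}$$

Choose $t$ by $\lambda t^2/2=(1+2\epsilon)\log m$. Since $(1-\epsilon)(1+2\epsilon)>1$, Lemma 1 gives, for large $m$,

$$\Delta_m\ge\tfrac12\pi(B(tu))=m^{-(1+2\epsilon)/\lambda+o(1)}.$$

*Re (a), upper bound.* Let $E=\{U\le t^2/2\}$ and $x\in E$, and let $u$ now be the point of $\mathcal K$ nearest to $x$. By (6) and (7), $\|u\|\le\|x\|\le t+c$ and $\|x-u\|=O(\log t)$. By (4), there is $v\in\mathcal K$ with $\Psi(u,v)\le(1+\lambda)\|u\|^2/2$. In particular, $\|v\|=O(t)$.

We use a path that alternates between the directions of $v$ and $u$ while shrinking. With $l=2\lceil t\rceil$ and $1\le i\le l$, let

$$z_i=(1-i/l)\,v\quad(i\text{ odd}),\qquad z_i=(1-i/l)\,u\quad(i\text{ even}).$$

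These points lie in $\mathcal K$, so $F$ is uniformly bounded on the balls $B(z_i)$. The pair $(x,z_1)$ is within $O(\log t)$ of $(u,v)$. Each pair $(z_i,z_{i+1})$ is within $O(1)$ of $(1-i/l)(u,v)$ or $(1-i/l)(v,u)$. By (9) and the symmetry of $\Psi$, on $\{x\}\times B(z_1)$ and on every $B(z_i)\times B(z_{i+1})$,

$$-\log J\le\Psi(u,v)+F(x)+O(t\log t)\le U(x)+\lambda t^2/2+O(t\log t).$$

The volume of $E$ is $O(t^d)$, so Lemma 2 applies with $\log\tau=\lambda t^2/2+O(t\log t)$. Choosing $\lambda t^2/2=(1-\epsilon)\log m$ and using (7), we get $\Delta_m\le m^{-(1-\epsilon)/\lambda+o(1)}$. Letting $\epsilon\to0$ proves (a).

*Re (b), lower bound.* Let $0<\delta'<\delta$. Choose $u\in\mathcal P$ with $\|v-Au\|_*\ge\delta'$ for all $v\in\mathcal P$. Then $u\ne0$, and $U\le ce^t$ on $B(tu)$.

Let $x\in B(tu)$, and let $c_1$ be a sufficiently large constant. If $M(z)>t+c_1$, then $U(z)\ge U(x)+e^t$, so

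$$k(x,z)\le c\,\pi(z)/\pi(x)\le c\exp(-e^t).$$

Otherwise $z$ is within $O(1)$ of $t\mathcal P$ by (6), so $\|z-Ax\|_*\ge\delta't-O(1)$, and we use $k\le p$. In both cases $k(x,z)\le\exp\{-\delta'^2t^2/2+O(t)\}$.

With $\delta'^2t^2/2=(1+2\epsilon)\log m$, Lemma 1 gives $\Delta_m\ge\frac12\exp(-ce^t)$ for large $m$. Thus $\log\log(1/\Delta_m)\le t+O(1)$.

*Re (b), upper bound.* Let $E=\{U\le e^t\}$. By (7), $E$ has volume $e^{O(t)}$, and $M\le t+c$ on $E$. For $x\in E$, start at $z_0=x$ and follow the successors $z_{i+1}=z_i^+$ of Lemma 3 until $\|z_i\|<t_0$. This takes $O(e^t)$ steps, since $U$ is bounded below and falls by at least 1 at each step. Then append the origin once or twice, so that the number of steps is even.

Until the appended steps, $M(z_i)\le M(x)$, and $\pi\ge\pi(x)$ on $B(z_i)$ for $i\ge1$. Lemma 3 therefore gives

$$J\ge\pi(x)\exp\{-(\delta t+c)^2/2\}$$

along the path. The same bound holds on the appended steps, because $J$ is bounded away from zero on compact sets and $\pi$ is bounded.

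So Lemma 2 applies with $\log\tau=\delta^2t^2/2+O(t)$. Choose $\delta^2t^2/2=(1-\epsilon)\log m$. Then $m/\tau=m^{\epsilon+o(1)}$ and $e^t=m^{o(1)}$, whence $\Delta_m\le c\exp(-e^t/2)$ by (7). Thus $\log\log(1/\Delta_m)\ge t-O(1)$. Letting $\epsilon\to0$ and $\delta'\to\delta$ proves (b).

*Re (c).* We adapt the argument used for random walk proposals by Roberts and Tweedie (1996b) and Jarner and Hansen (2000). Since $\delta=0$, Lemma 3 shows that $\mathrm{Acc}(x)$ is bounded away from zero for large $\|x\|$. With $D(z)=U(z)-U(x)$,

$$\frac{PV(x)}{V(x)}=1-\mathrm{Acc}(x)+\int k(x,z)e^{\theta D(z)}\,dz.\tag{12}$$

As $k\le\min\{p,ce^{-D}\}$, the integrand is at most $c\,p(x,z)^ae^{-a|D(z)|}$, where $a=\min\{\theta,(1-\theta)/2\}$. The function $p(x,\cdot)^a$ is a translate of a fixed bounded integrable function. So the integral is bounded. It tends to zero as $\|x\|\to\infty$ provided that, for each fixed $b$, the band $\{|D|\le b\}$ meets balls of radius $b$ in volume $o(1)$, uniformly in their centres.

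To check this, note that the distance $t$ from the origin to the band tends to infinity. Since $F$ is convex and $L$ is Lipschitz, the derivative of $U$ along any ray from the origin is at least $\|z\|-c$ almost everywhere. Each ray therefore meets the band in length at most $2b/(t-c)$. A ball of radius $b$ at distance $t'$ from the origin subtends a solid angle $O(t'^{\,1-d})$. Integration in polar coordinates bounds the volume by $O(1/t)$.

Hence (12) is bounded, and its upper limit is below 1. Thus $PV\le\rho'V+c\mathbf 1_K$ for some $\rho'<1$ and some small set $K$. For an irreducible aperiodic chain this implies (3) (Meyn and Tweedie, 1993, Theorem 15.0.1).

*Re (10).* By (a)–(c), it remains to show that (10) is equivalent to $\lambda=\delta=0$. Clearly $\delta=0$ if and only if $A\mathcal P\subseteq\mathcal P$. Under (10), scaling gives $A\mathcal K\subseteq\mathcal K$, and the eigenvalues of $A$ lie in $[-1,1)$. So $\lambda=0$ by (5).

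Conversely, suppose that $\delta=0$ and $\|C\|>4$. Then $Au=-au$ for some $a>1$ and some nonzero $u\in\mathcal P$. All the points $(-a)^ju$ lie in $\mathcal P$, which forces $q_i\cdot u=0$ for every $i$. Thus $u\in\mathcal K$, and $\lambda>0$ by (5). □

**Remark 1:** For a given $C$, the constants in (4) do not depend on $y$, $\beta$ or $r$. When (10) fails, no choice of bounded truncation restores geometric ergodicity.

**Remark 2:** The central limit theorem survives if $\lambda<1$, and hence whenever $\|C\|<4$. By (3) in case (c), and otherwise by (14) and reversibility, the strong mixing coefficients $\alpha_m$ of the stationary chain are then $O(m^{-a})$ for some $a>1$. Ibragimov (1962) gives a central limit theorem, possibly with zero variance, if $\pi(|\psi|^{2+b})<\infty$ and $\sum\alpha_m^{b/(2+b)}<\infty$ for some $b>0$. This covers every $\psi$ with $|\psi(x)|\le ce^{c\|x\|}$. It extends to every initial state because $\Delta_m\to0$.

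If $\lambda>1$, let $u$ be the maximiser in (4). By (11) and (13), the stationary chain stays at a single point of $B(tu)$ for $m$ steps with probability at least $m^{-(1+2\epsilon)/\lambda+o(1)}$. So $m$ times the variance of the ergodic average of $u\cdot x$ tends to infinity.

## 4 Consequences for the choice of proposal

### 4.1 The step size

We first take $C=hI$. Let $a_0$ be the largest $a\in[0,1]$ such that $-a\mathcal P\subseteq\mathcal P$.

**Corollary 1.** *With $C=hI$, the algorithm is geometrically ergodic if and only if $h\le2+2a_0$. If $\mathcal K$ is not a linear subspace, then $a_0=0$ and*

$$\Delta_m=m^{-4h/(h-2)^2+o(1)}\quad\text{for every }h>2.$$

*This applies to models (i) and (iii) whenever $QQ^{\mathrm T}$ is invertible.*

*Proof.* The first assertion is (10). For the second, put $a=h/2-1>0$. Taking $v=0$ in (4) gives $\lambda\le a^2/h$.

Let $\mathcal K^*=\{u:u\cdot v\ge0\text{ for all }v\in\mathcal K\}$. If $\mathcal K\cap\mathcal K^*$ contains a unit vector $u$, then $G(u,v)\ge\|v+au\|^2/h\ge a^2/h$ for all $v\in\mathcal K$. Hence $\lambda=(h-2)^2/(4h)$, as required.

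Otherwise $\mathcal K+\mathcal K^*=\mathbb R^d$ by duality. For $v\in\mathcal K$, write $-v=v_1+v_2$ with $v_1\in\mathcal K$ and $v_2\in\mathcal K^*$. Then $-\|v_2\|^2=v_2\cdot(v+v_1)\ge0$, so $-v=v_1\in\mathcal K$. Thus $\mathcal K$ is a subspace.

Finally, if $QQ^{\mathrm T}$ is invertible, some $x$ has $q_i\cdot x=-1$ for all $i$. Then $x\in\mathcal K$ and $-x\notin\mathcal K$. □

In model (ii), $\mathcal P=\mathbb R^d$ and the exact range is $h\le4$. Intermediate thresholds also occur. In model (i) with $d=1$ and $Q=(1,-\frac12)^{\mathrm T}$, we have $\mathcal P=[-2,1]$, and the range is $h\le3$. For $h>3$ this example is in regime (b), with $\delta=(h-3)/\sqrt h$.

### 4.2 The parameterisation

For the rest of Section 4, consider model (i) or (iii) with $Q$ square and invertible, and let $\Sigma=QQ^{\mathrm T}$. In terms of the random effects $s=Qx$, the proposal has covariance $W=QCQ^{\mathrm T}$ and mean $\Theta s+O(1)$, where

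$$\Theta=QAQ^{-1}=I-\tfrac12W\Sigma^{-1}.$$

Whitening corresponds to $W=h\Sigma$.

**Corollary 2.** *The algorithm is geometrically ergodic if and only if $\Theta$ is substochastic, that is, has nonnegative entries and row sums at most 1. If $\Theta$ has a negative entry, regime (a) holds. In the remaining case, regime (b) holds.*

*Proof.* Up to a change of sign, $Q\mathcal K=\{s\le0\}$ and $Q\mathcal P=\{s\le\mathbf 1\}$. So $A\mathcal K\subseteq\mathcal K$ exactly when $\Theta$ is nonnegative, and a negative entry gives $\lambda>0$ by (5).

If $\Theta$ is nonnegative, its spectral radius is an eigenvalue by the Perron-Frobenius theorem. It is therefore below 1, and (5) gives $\lambda=0$. In this case $\delta=0$ is equivalent to $\Theta\mathbf 1\le\mathbf 1$. □

Thus the unwhitened algorithm, $W=hI$, is geometrically ergodic for some $h$ exactly when $\Sigma^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. In other words, $S$ must be a discrete Gaussian free field on a weighted graph with killing. The covariance in the empirical study of Christensen *et al.* (2001) is not of this kind.

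**Corollary 3.** *Let $\Sigma_{ij}=\sigma^2\exp(-d_{ij}/\alpha)$, where $\sigma,\alpha>0$ and the $d_{ij}$ are the distances between distinct sites in the plane. Suppose that three sites lie on a line and a fourth lies off it. Then regime (a) holds for every diagonal $W$. It also holds for*

$$W=h(\Sigma^{-1}+\Lambda)^{-1},\qquad h>0,$$

*whenever $\Lambda$ is diagonal and its diagonal entries all exceed a constant depending only on $\Sigma$.*

*Proof.* We claim that $\Sigma^{-1}$ has a positive off-diagonal entry. Suppose not. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse (Berman and Plemmons, 1994, Chapter 6). Applying this to the principal submatrices of $\Sigma^{-1}$ shows that all covariances of $S$, conditional on any set of coordinates, are nonnegative.

Let site 2 lie between sites 1 and 3, and let site 4 lie off their line. Then

$$\mathrm{Cov}(S_i,S_j\mid S_2)=\sigma^2\big(e^{-d_{ij}/\alpha}-e^{-(d_{i2}+d_{2j})/\alpha}\big)$$

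is zero for the pair $(1,3)$ and positive for $(1,4)$ and $(3,4)$. Hence $\mathrm{Cov}(S_1,S_3\mid S_2,S_4)<0$, a contradiction.

It follows that $\Theta$ has a negative entry when $W$ is diagonal. In the second case, $W\Sigma^{-1}=h\Lambda^{-1}(\Sigma+\Lambda^{-1})^{-1}$. The last factor tends to $\Sigma^{-1}$ as $\min_i\Lambda_{ii}\to\infty$, so the same conclusion holds. □

### 4.3 The price of geometric ergodicity

In model (i), the negative log density of $S$ given the data has Hessian $\Sigma^{-1}+\Lambda$, where $\Lambda$ is the diagonal matrix of conditional means. Fix a state, for example the mode. Let $\mathrm{cond}(W)$ be the ratio of the largest to the smallest eigenvalue of $W(\Sigma^{-1}+\Lambda)$ at that state. Preconditioning aims to make such ratios small; see Hird and Livingstone (2023). Without further constraints the value 1 is attainable.

Take the sites to be the torus $(\mathbb Z/N\mathbb Z)^2$, with $N\ge3$ and $n=N^2$. Let $\Sigma$ be the translation invariant matrix with Fourier eigenvalues

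$$\hat\Sigma(\xi)=n\,(1+\|\xi\|^2)^{-\nu-1},\qquad \xi\in\mathbb Z^2\cap(-N/2,N/2]^2.$$

This is a periodic Matérn covariance with smoothness $\nu>0$ and marginal variance of order one. The case $\nu=1/2$ corresponds to the exponential covariance.

**Theorem 2.** *Consider model (i) with this $\Sigma$, and suppose that $1/b\le\Lambda_{ii}\le b$ for all $i$. There is a constant $c$, depending only on $\nu$ and $b$, such that:*

*(I) every $W$ for which $\Delta_m$ decays faster than all powers of $m$ satisfies $\mathrm{cond}(W)\ge c^{-1}n^{\nu/(\nu+1)}$;*

*(II) some $W$ with $\mathrm{cond}(W)\le c\,n^{\nu/(\nu+1)}$ gives a geometrically ergodic algorithm.*

*Proof.* Replacing $\Lambda$ by $I$ changes $\mathrm{cond}(W)$ by a factor of at most $b^2$, so we compute it with $\Lambda=I$. Put $t=n^{1/(2\nu+2)}$, and note that $1\le t\le N$.

*Re (I).* By Corollary 2, $\Theta$ is nonnegative. For some $a>0$, in the positive semidefinite order,

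$$a(\Sigma^{-1}+I)^{-1}\preceq W\preceq a\,\mathrm{cond}(W)\,(\Sigma^{-1}+I)^{-1}.$$

Averaging $W$ over the translations of the torus preserves these bounds and the nonnegativity of $\Theta$. We may therefore assume that $W$ is translation invariant. Then $\Theta$ is symmetric, and

$$g(\xi):=\frac{\hat W(\xi)}{\hat\Sigma(\xi)}=g(0)+2\sum_z\Theta_{0z}\{1-\cos(2\pi\xi\cdot z/N)\},$$

where the sum is over the sites and $g(0)>0$. Since $1-\cos j\phi\le j^2(1-\cos\phi)$, we have $g(je_1)\le j^2g(e_1)$ for every positive integer $j$, where $e_1=(1,0)$.

Take $j=\lceil t/4\rceil$, so that $j\le N/2$, $j\le2t$ and $\hat\Sigma(je_1)\le4^{2\nu+2}$. The eigenvalues of $W(\Sigma^{-1}+I)$ are $g(\xi)(1+\hat\Sigma(\xi))$. Hence

$$\mathrm{cond}(W)\ge\frac{1+\hat\Sigma(e_1)}{j^2(1+\hat\Sigma(je_1))}\ge\frac{n}{ct^2}=c^{-1}n^{\nu/(\nu+1)}.$$

*Re (II).* Let $\mathcal L$ be $N^2$ times the positive semidefinite graph Laplacian of the torus. Its eigenvalues are comparable to $\|\xi\|^2$, with absolute constants. Define

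$$\Theta=t^2\{(t^2+1)I+\mathcal L\}^{-1},\qquad W=2(I-\Theta)\Sigma.$$

Then $W$ is symmetric and positive definite. The matrix $\Theta$ is nonnegative, by the fact quoted in the proof of Corollary 3, and its row sums are $t^2/(t^2+1)$. Corollary 2 gives geometric ergodicity.

With $\zeta=(1+\|\xi\|^2)/t^2$, we have $\hat\Sigma=\zeta^{-\nu-1}$, and $g$ is comparable to $\min\{1,\zeta\}$. So $g(1+\hat\Sigma)$ is comparable to $\max\{1,\zeta^{-\nu}\}$, which lies between 1 and $t^{2\nu}=n^{\nu/(\nu+1)}$. □

**Remark 3:** Whitening gives a condition number of order $n$. For $\nu=1/2$ this can be reduced to order $n^{1/3}$, and no further, without losing geometric ergodicity. The proposal in (II) is diagonal in the Fourier basis, so it can be implemented by the fast Fourier transform.

## 5 Discussion

Whitening is an essential part of the theorem of Christensen *et al.* (2001). Together with $h\le2$, it makes $A$ a scalar in $[0,1)$, and such a map preserves every polyhedron $\mathcal P$. Other contractions need not do so, however small the step size.

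Theorem 1 is asymptotic in $m$ for a fixed model, and we do not claim that its error terms are uniform in the dimension. The polynomial exponent is at least $4/\|C\|$, so for small steps the loss of geometric ergodicity may be invisible in a simulation. Theorem 2 bounds a condition number and is not a lower bound on a mixing time.

The results concern truncations that leave the prior gradient intact. Truncation of the whole gradient (Roberts and Tweedie, 1996a), state-dependent proposal covariances and priors on $\Sigma$ are not covered. A Gaussian prior on $\beta$ is covered by Theorem 1 when $\beta$ and the random effects are updated together, since the joint density again has the form (1) after whitening.

## Appendix A

Let $\pi_1$ be the law of the state just after the first accepted proposal. This state is independent of the time of that acceptance, and its density is

$$\pi_1(z)=\frac{k(z,x_0)}{\pi(x_0)\mathrm{Acc}(x_0)}\,\pi(z).$$

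Since $k\le p$ is bounded, $\pi_1\le c\pi$. By invariance, $\pi_1P^j\le c\pi$ for all $j$.

**Lemma 1.** *Let $0<\epsilon<1$. Suppose that $B$ is a Borel set not containing $x_0$, and that $k(x,z)\le\eta\le1$ for all $x\in B$ and $z\in\mathbb R^d$. Then*

$$P^m(x_0,B)\le c\,m\,\eta^{1-\epsilon}\pi(B),$$

*where $c$ does not depend on $B$, $\eta$ or $m$.*

*Proof.* For $x\in B$,

$$\mathrm{Acc}(x)\le\eta^{1-\epsilon}\int p(x,z)^\epsilon\,dz=c\,\eta^{1-\epsilon}.\tag{13}$$

The first accepted move lands in $B$ with probability $\pi_1(B)\le c\eta\,\pi(B)$. The probability that the $j$th step after it is an accepted move into $B$ is at most

$$c\int_{\mathbb R^d}\int_BJ(x,z)\,dz\,dx=c\int_B\mathrm{Acc}(z)\pi(z)\,dz\le c\,\eta^{1-\epsilon}\pi(B).$$

Summing over $j<m$ completes the proof. □

**Lemma 2.** *Let $E$ be a Borel set of finite volume $|E|$, and let $T\ge1$ and $l\ge2$. Suppose that for each $x\in E$ there are an even number $j\le l$ and points $z_1,\dots,z_j$, with $z_j=0$, such that $J\ge\pi(x)/T$ on $\{x\}\times B(z_1)$ and on $B(z_i)\times B(z_{i+1})$ for $1\le i<j$. Put $\tau=2Tl^2(1+|E|)$. Then*

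$$\mathrm{Var}_\pi(P^m\psi)\le e^{-m/\tau}+4\pi(E^c)\quad\text{whenever }|\psi|\le1,\tag{14}$$

*and*

$$\Delta_m\le c\,\{\rho^m+e^{-m/(4\tau)}+\pi(E^c)\},$$

*where $c$ and $\rho<1$ do not depend on $E$, $T$ or $l$.*

*Proof.* Let $D=\mathrm{Var}_\pi(\psi)-\mathrm{Var}_\pi(P\psi)$. By the conditional variance formula,

$$D=\iint(\psi(z)-P\psi(x))^2\,\pi(dx)P(x,dz)\ge\iint(\psi(z)-P\psi(x))^2J(x,z)\,dx\,dz.$$

Fix $x\in E$ and its path. Let $a_i$ be the average over $B(z_i)$ of $P\psi$ when $i$ is odd, and of $\psi$ when $i$ is even. The last of these is $a=\int_{B(0)}\psi$, which does not depend on $x$. Jensen's inequality and the symmetry of $J$ give

$$\pi(x)(a_i-a_{i+1})^2\le TD,\qquad \pi(x)(\psi(x)-a_1)^2\le T\int(\psi(x)-P\psi(z))^2J(x,z)\,dz.$$

Consequently,

$$\pi(x)(\psi(x)-a)^2\le2T\int(\psi(x)-P\psi(z))^2J(x,z)\,dz+2Tl^2D.$$

Integrating over $E$, and using $|\psi-a|\le2$ elsewhere, we obtain $\mathrm{Var}_\pi(\psi)\le\tau D+4\pi(E^c)$. Equivalently,

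$$\mathrm{Var}_\pi(P\psi)-4\pi(E^c)\le(1-1/\tau)\{\mathrm{Var}_\pi(\psi)-4\pi(E^c)\}.$$

Since $|P\psi|\le1$, iteration proves (14).

For a Borel set $B$ and $i=\lfloor j/2\rfloor$, where $j$ is now any positive integer, reversibility gives

$$\pi_1P^j(B)-\pi(B)=\mathrm{Cov}_\pi\big(P^i(\pi_1/\pi),\,P^{j-i}\mathbf 1_B\big).$$

By (14) and the Cauchy-Schwarz inequality, this is at most $c\{e^{-i/\tau}+\pi(E^c)\}$ in absolute value. The first acceptance occurs by time $m/2$, except with probability $(1-\mathrm{Acc}(x_0))^{\lfloor m/2\rfloor}$. Conditioning on its time gives the bound on $\Delta_m$. □

## Appendix B

**Lemma 3.** *Suppose that $\lambda=0$. There are constants $t_0$ and $c$ such that each $x$ with $\|x\|\ge t_0$ has a successor $x^+$ satisfying $M(x^+)\le M(x)$ and*

$$U(z)\le U(x')-1,\qquad k(x',z)\ge\exp\{-(\delta M(x)+c)^2/2\}$$

*for all $x'\in B(x)$ and $z\in B(x^+)$.*

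*Proof.* Let $|\cdot|$ stand for either $\|\cdot\|$ or $\|\cdot\|_C$. Define

$$\mathcal N=\{x:Ax=-x\text{ and }q_i\cdot x=0\text{ for all }i\}.$$

This subspace is trivial unless 4 is an eigenvalue of $C$. Both $\mathcal N$ and $\mathcal N^\perp$ are invariant under $A$ and $C$, so they are orthogonal for all three of our norms. Projection onto $\mathcal N^\perp$ does not change $M$.

Let $u\in\mathcal K$. By (5), the sequence $A^ju$ is bounded and stays in $\mathcal K$. So $u$ has no component along eigenvalues below $-1$. If $u_0$ is its component along the eigenvalue $-1$, then $A^{2j}u\to u_0$ and $A^{2j+1}u\to-u_0$. Thus $\pm u_0\in\mathcal K$, which means that $u_0\in\mathcal N$. In particular, $u_0=0$ when $u\in\mathcal N^\perp$. Hence there is $a\in(0,1)$ such that $|Au|\le a|u|$ on $\mathcal K\cap\mathcal N^\perp$.

Write $x=x_1+x_2$ with $x_1\in\mathcal N$ and $x_2\in\mathcal N^\perp$, and abbreviate $M=M(x)$. By (6), $x_2$ is within $cM$ of $\mathcal K\cap\mathcal N^\perp$, so

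$$|Ax_2|\le a|x_2|+cM.$$

Let $b\ge1$. Until $b$ is fixed below, constants do not depend on it. There is a point of $\{z:M(z)\le M\}$ within $\|\cdot\|_*$-distance $\delta M$ of $Ax_2$. This follows from (4) by scaling if $M>0$, and from (5) if $M=0$. Using (6) and then projecting, we find $x_2^+\in\mathcal N^\perp$ with

$$M(x_2^+)\le(M-b)_+,\qquad\|x_2^+-Ax_2\|_*\le\delta M+cb.$$

Put $x_1^+=-(1-b/\|x_1\|)_+\,x_1$, interpreted as zero if $x_1=0$, and let $x^+=x_1^++x_2^+$. Then

$$M(x^+)\le(M-b)_+,\qquad\|x^+-Ax\|_*\le\delta M+cb.\tag{15}$$

Since $C=4I$ on $\mathcal N$, we have $|x_1|^2-|x_1^+|^2\ge b\|x_1\|-b^2$. Since $|x_2^+|\le a|x_2|+c(M+b)$, convexity of the square gives

$$|x_2|^2-|x_2^+|^2\ge(1-a)|x_2|^2-c(M+b)^2\ge b\|x_2\|-c(M+b)^2.$$

Adding these inequalities,

$$|x|^2-|x^+|^2\ge b\|x\|-c(M+b)^2.\tag{16}$$

In particular, $\|x^+\|\le\|x\|+c(M+b)$.

Now let $x'\in B(x)$ and $z\in B(x^+)$. Then $F(x')\ge c^{-1}e^M-c$, while $F(z)\le ce^{M-b}+c$ by (15). It follows from (1), (8) and (16) that both

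$$U(x')-U(z)\qquad\text{and}\qquad\log\frac{\pi(z)p(z,x')}{\pi(x')p(x',z)}$$

are at least

$$(b/8-c)\|x\|+(c^{-1}-ce^{-b})e^M-c(M+b)^2.$$

Fix $b$ so large that the first two coefficients are positive. The expression then exceeds 1 for all sufficiently large $\|x\|$. For such $x$ we have $U(z)\le U(x')-1$ and $k(x',z)=p(x',z)$. The required lower bound on $p(x',z)$ follows from (15) and the boundedness of $r$. □
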